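# Client Autonomy Is Free Unless Updates Are Averaged

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in distributed learning may decide for themselves when to participate, after inspecting the current model and their own data. The server then receives a sample whose bias is unknown and moves with the model. We determine what this costs for smooth convex losses. Suppose that each of $N$ clients participates with conditional probability at least $p$, using its own coin and an otherwise arbitrary rule. We give an algorithm that minimizes the true average loss to accuracy $\varepsilon$ in
$$\widetilde O\Big(\frac1p+\sqrt{\frac{LD^2}{\varepsilon}}\Big(1+\frac1{p\sqrt N}\Big)\Big)$$
expected rounds, where $L$ is the smoothness constant and $D$ the radius of the domain. Up to logarithms, this is optimal even for a server that samples $Np$ clients uniformly itself. No mixing condition or bound on heterogeneity is needed. We then show that the conclusion fails if the server sees only the average gradient. Even when all clients share a minimizer, an arbitrarily small fixed level of autonomy degrades the best possible error after $T$ rounds from $T^{-2}$ to $T^{-1-o(1)}$. If such a server can pay for $B$ rounds of full participation, its optimal error is $(T+B^2)^{-1+o(1)}$, so the critical budget is $\sqrt T$.

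## 1 Introduction

In federated learning (McMahan et al., 2017), a server trains a model using updates from clients that keep their data locally. When the server chooses the participants, the complexity of smooth convex training is well understood (Woodworth & Srebro, 2016; Allen-Zhu, 2018). The optimal methods combine momentum with variance reduction, and both rely on unbiased gradient estimates.

Anonymous (2026) formulated a setting in which the clients choose. A client's decision may depend on the public models, its private history, and its level of autonomy. That work proves convergence for identically distributed data when the active set is a Markov chain, identifies a critical autonomy level, and optimizes an incentive budget. For heterogeneous data it proves a bound with a bias floor under static participation. Its simulations exhibit a feedback loop: the model determines who participates, and the participants pull the model toward their own data.

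This leaves open whether the bias and the slowdown are unavoidable or are consequences of the server's update rule. Reweighting does not settle the question, because a probability that changes with every broadcast cannot in general be estimated from past attendance. The server could wait for every client before each accelerated step, but this multiplies the number of rounds by about $(\log N)/p$. Appendix A discusses earlier work in detail.

In this paper we answer the question for all participation rules with a probability floor. Our *contributions* are the following.

- In Section 3, we treat each reply as a constraint on the solution. Additional constraints remain valid however their senders were selected, which gives a one-step bound with no bias term.
- In Section 4, we prove our main result. For arbitrarily heterogeneous data, autonomous participation has the same round complexity as uniform sampling, up to logarithms. For $p\ge N^{-1/2}$ and independent coins, the waiting time $1/p$ is *added* to the accelerated complexity. Correlated decisions are also covered, with a matching lower bound.
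- In Section 5, we prove that every randomized server that sees only averaged gradients loses polynomial acceleration at any fixed positive autonomy level. We also find the optimal exponent in the trade-off between rounds and incentives.

Complete proofs are in Appendices B–D.

## 2 Problem Formulation

The server minimizes
$$F(\theta)=\frac1N\sum_{i=1}^NF_i(\theta)\qquad\text{over }\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le D\},$$
and $\theta^\star$ denotes a minimizer. In round $r$ it broadcasts $\theta_r\in\Theta$. Each client in an active set $\mathcal S_r$ returns its index, $F_i(\theta_r)$ and $\nabla F_i(\theta_r)$. Let $\mathcal F_r$ be the history of the whole system up to and including this broadcast.

**Assumption 1 (Convexity and Smoothness).** *Each $F_i$ is convex and $L$-smooth on $\mathbb R^d$.*

**Assumption 2 (Participation Floor).** *There are $p\in(0,1]$, $\chi\in[1,N]$ and random sets $\mathcal U_r\subseteq\mathcal S_r$ such that $\mathbb P(i\in\mathcal U_r\mid\mathcal F_r)=p$ for every $i$, and for all vectors $v_i$,*
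$$\mathbb E\Big[\Big\|\sum_i(\mathbf 1_{i\in\mathcal U_r}-p)v_i\Big\|^2\,\Big|\,\mathcal F_r\Big]\le\chi p\sum_i\|v_i\|^2 .$$

The server knows $N,L,D,p,\chi$. It never observes the *core* $\mathcal U_r$. The remaining participants may be chosen by an adversary who knows all the losses, the history and the core. We write $m=Np/\chi$.

Suppose that the conditional participation probabilities satisfy $p_{i,r}\ge p$. Retaining each participant independently with probability $p/p_{i,r}$ then produces a core. One can take $\chi=1$ if the decisions are conditionally independent, and $\chi=N$ in every case. The following examples have $\chi=1$.

- Cases 2 and 3 of Anonymous (2026) have a positive floor.
- Suppose that a reward $w$ persuades each client independently with probability $w/(1+w)$, as in that paper. Then $p=w/(1+w)$, whatever the unpersuaded clients do. In particular, they may follow its gradient-norm dropout rule.
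- Suppose that each client draws one of its $n$ examples uniformly, inspects the gradient, and reports it with probability at least $p$. Treating each example as a client gives population $Nn$ and floor $p/n$.

Some participation requirement is necessary, since a client that never answers can hide an arbitrary linear term.

## 3 Common-Minimizer Analysis

We first develop the basic inequality and apply it to clients that agree on a solution.

### 3.1 Assumptions and Cut Properties

**Assumption 3 (Common Minimizer).** *Every $F_i$ is nonnegative on $\mathbb R^d$, and $F_i(\theta^\star)=0$.*

Only Corollary 1 and Section 5 use this assumption. In general, suppose that the server knows affine functions $a_i\le F_i$ on $\mathbb R^d$. Put $G_i=F_i-a_i\ge0$ and $G=\frac1N\sum_iG_i$. From a reply in round $r$, the server computes $g_{i,r}=\nabla G_i(\theta_r)$, the tangent $\ell_{i,r}$, and the *cut* $c_{i,r}$:
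$$\ell_{i,r}(z)=G_i(\theta_r)+\langle g_{i,r},z-\theta_r\rangle,\qquad c_{i,r}(z)=\frac{\ell_{i,r}(z)}2+\frac{\|g_{i,r}\|^2}{8L}.\tag{1}$$

**Lemma 1 (Validity of Cuts).** *Under Assumption 1, $c_{i,r}\le G_i$ on $\mathbb R^d$.*

The last term in (1) will pay for the sampling variance of the hidden core.

### 3.2 Convergence Analysis

Let $\alpha_r=2/(r+1)$ and $A_r=r(r+1)/2$. Starting from $x_0=z_0\in\Theta$, we use the momentum scheme
$$\theta_r=(1-\alpha_r)x_{r-1}+\alpha_rz_{r-1},\qquad x_r=(1-\alpha_r)x_{r-1}+\alpha_rz_r,\tag{2}$$
where $z_r\in\Theta$ is chosen after the replies of round $r$ arrive.

**Theorem 1 (General One-Step Bound).** *Let Assumptions 1 and 2 hold. Suppose that $z_r$ and bounded slacks $s_{i,r}$, which may depend on the replies, satisfy $c_{i,r}(z_r)\le s_{i,r}$ for all $i\in\mathcal S_r$. Then*
$$\mathbb E\big[A_rG(x_r)-A_{r-1}G(x_{r-1})\big]\le L\Big(1+\frac rm\Big)\mathbb E\|z_r-z_{r-1}\|^2+\frac{2r}{Np}\,\mathbb E\sum_{i\in\mathcal U_r}s_{i,r}.$$

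A server that satisfies all the cuts it receives also satisfies those of the core, so it never has to identify the core.

**Corollary 1 (Acceleration under Self-Selection).** *Under Assumptions 1–3, take $a_i=0$ and $z_0=0$. Let $z_r$ be the projection of $z_{r-1}$ onto $\{z\in\Theta:c_{i,r}(z)\le0\text{ for all }i\in\mathcal S_r\}$. Then*
$$\mathbb E F(x_T)\le2LD^2\Big(\frac1{T^2}+\frac1{mT}\Big).$$

This is the rate that Woodworth & Srebro (2021) obtained for unbiased minibatches of size $m$. The proofs for this section are in Appendix B.

## 4 Extension to Heterogeneous Data

We now drop Assumption 3 and impose no relation between the clients' losses.

**Theorem 2 (Autonomy Is Free).** *Let Assumptions 1 and 2 hold, let $0<\varepsilon\le LD^2$, and put $\Lambda=\log(48N^2)$. With probability one, Algorithm 1 returns $\widehat\theta\in\Theta$ with $F(\widehat\theta)-F(\theta^\star)\le\varepsilon$. Its expected number of rounds is*
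$$O\left(\left[\frac\Lambda p+\sqrt{\frac{LD^2}\varepsilon}\Big(1+\frac\Lambda p\sqrt{\frac\chi N}\Big)\right]\log\frac{2NLD^2}\varepsilon\right).$$

**Proposition 1 (Matching Lower Bound).** *Let $N/\chi\ge2$, $\chi$ and $Np/\chi$ be integers, and let $LD^2/\varepsilon$ exceed a sufficiently large constant. Suppose that a server returns an $\varepsilon$-solution with probability one, in at most $T$ expected rounds, on all instances in all dimensions. Then*
$$T=\Omega\left(\left[\frac1p+\sqrt{\frac{LD^2}\varepsilon}\Big(1+\frac1p\sqrt{\frac\chi N}\Big)\right]\Big/\log\frac{LD^2}\varepsilon\right).$$
*For $\chi=1$ this holds even if every $\mathcal S_r$ is a uniform sample of $Np$ clients.*

The difficulty in Theorem 2 is that the appropriate slack of each client is unknown. Moreover, a client's slack is revised when that client appears, so the slacks of current participants are not representative of the population.

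We choose $z_r$ and the slacks jointly, by minimizing a convex objective with a small entropy term subject to the cuts received. The entropy term limits the total amount by which slacks can more than double in one round. Apart from that amount, the slack sum in Theorem 1 is controlled by the *previous* slacks, for which the core is an unbiased sample. As a result, $O(\Lambda/p)$ rounds close a constant fraction of the duality gap of a proximal subproblem, in expectation. An accelerated outer loop completes the method. The algorithm and proofs are in Appendix C.

If $F$ is $\mu$-strongly convex, restarting gives
$$\widetilde O\Big(\frac1p+\sqrt{\frac L\mu}\Big(1+\frac1p\sqrt{\frac\chi N}\Big)\Big)$$
expected rounds for each halving of the bound on the distance to $\theta^\star$.

## 5 Server Budget Problem under Averaged Updates

The server of Anonymous (2026) uses only the average gradient
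$$\widehat g_r=\frac1{|\mathcal S_r|}\sum_{i\in\mathcal S_r}\nabla F_i(\theta_r),$$
which we set to zero in an empty round. Secure aggregation (Bonawitz et al., 2017) enforces this restriction. We ask what the best possible server can do with this signal and a budget.

An *averaging server* is any randomized algorithm that runs for $T$ rounds and outputs $\widehat\theta\in\Theta$ under the following rules.

- It may adaptively declare up to $B$ rounds *paid*. All clients participate in these rounds.
- In the other, *free*, rounds, clients decide independently with probabilities in $[p,(1+b)p]$. These may depend on the public history and the current broadcast. The parameter $b$ measures autonomy.
- It observes $\mathcal S_r$, the participants' individual loss values, and $\widehat g_r$ plus independent noise $\mathcal N(0,\eta^2I/d)$. The total variance $\eta^2>0$ models finite precision and may be arbitrarily small.

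**Theorem 3 (Rounds versus Budget).** *Fix $b\in(0,1]$, $p\in(0,1/2]$, $T\ge2$ and $0\le B\le T$, and put $H=T+B^2$. Consider instances that satisfy Assumptions 1 and 3.*

*(a) Fix any integer $J\ge1$ and any $\eta>0$. For all sufficiently large $N$, with $d=N$, every averaging server has an instance on which*
$$\mathbb EF(\widehat\theta)\ge2^{-11}\Big(\frac b{15}\Big)^{4J+2}\frac{LD^2}{H^{1+1/(2J)}}.$$

*(b) Some averaging server achieves $\mathbb EF(\widehat\theta)\le O(LD^2/H)+o(1)$ on all instances. The last term vanishes as $\eta\to0$ and $N\to\infty$, uniformly in $d$.*

**The Critical Autonomy Level.** For $b=0$, large $N$ and small $\eta$, averaged gradients give error $O(LD^2/T^2)$ without payment. Since $J$ is arbitrary, every fixed $b>0$ changes the exponent from $2$ to $1$. The critical autonomy level for acceleration is therefore zero. On the same instances, Corollary 1 achieves $O(LD^2/T^2)$ from individual replies.

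**The Critical Budget.** With $B=T^\beta$, the optimal error is $LD^2\,T^{-\max\{1,2\beta\}+o(1)}$. Below $\sqrt T$, the paid rounds do not improve the exponent. Above $\sqrt T$, the free rounds do not.

The hard instance is a chain of hidden coordinates, with clients that hold losses at many length scales. The true gradient reveals coordinates far along the chain. A small reweighting cancels this information, because the clients at each scale can offset what the next coarser scale reveals. The proof is in Appendix D.

## 6 Conclusion

For smooth convex losses with a participation floor, the feedback between the model and its participants forces neither bias nor a polynomial slowdown. A server that uses individual replies as constraints matches uniform sampling. A server restricted to their average loses acceleration at every fixed positive autonomy level.

Our upper bound counts communication rounds. It uses exact values and gradients of fixed local losses, and the server stores cuts and solves a convex program in each round. The lower bound of Theorem 3 concerns averages of plain gradients at the broadcast point, and does not cover other client messages. Streaming data, nonconvex losses and competing servers are not treated here.

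## A Related Work

**Uncontrolled participation.** Wang & Ji (2022) obtain convergence when participation balances out over windows. Wang & Ji (2024), Sun et al. (2025) and Morishita (2026) correct bias using estimated participation statistics. Gu et al. (2021) allow arbitrary unavailability by storing old gradients, without acceleration. Xiang et al. (2026) study nonconvex losses with unknown time-varying probabilities that have a floor on average, assuming independence across rounds. Our autonomy and incentive questions come from Anonymous (2026). We know of no published result that attains the accelerated minibatch complexity of uniform sampling under unknown model-dependent participation.

**Cutting planes and semi-random models.** Assumption 2 describes a monotone adversary in the tradition of Blum & Spencer (1995). Kelner et al. (2023) study such an adversary for sparse recovery. Combining (2) with projections onto cuts is due to Lan (2015), and Chadha et al. (2022) accelerate truncated models under unbiased sampling. Separate lower models for each component appear in Mairal (2015) and Iutzeler et al. (2020). Using entropy to control movement is familiar from online covering (Buchbinder et al., 2014). Our outer loop is the accelerated proximal point method (Güler, 1992; Lin et al., 2015). The new steps are Theorem 1 and Lemma 3.

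**Limits of acceleration.** Devolder et al. (2014) show that accelerated methods must accumulate the error of an abstract inexact oracle. Gaucher et al. (2026) and Vasin & Gasnikov (2026) give upper and lower bounds, respectively, for errors proportional to $\|\nabla F\|$. Novoselov et al. (2026) study minimax rates under interpolation with unbiased oracles. In Theorem 3, the bias must instead come from slightly reweighting a fixed population of smooth convex losses with a common minimizer. Hiding a chain by a random rotation is standard (Woodworth & Srebro, 2016; Carmon et al., 2020). The new ingredient is the multiscale population of Lemma 5.

## B Common-Minimizer Analysis

### B.1 Validity of Cuts

*Proof of Lemma 1.* Convexity and smoothness give
$$G_i(z)\ge\ell_{i,r}(z)+\frac1{2L}\|\nabla G_i(z)-g_{i,r}\|^2\ge\ell_{i,r}(z)+\frac{\|g_{i,r}\|^2}{4L}-\frac{\|\nabla G_i(z)\|^2}{2L}.$$
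Since $G_i$ is nonnegative and $L$-smooth on $\mathbb R^d$, we have $\|\nabla G_i(z)\|^2\le2LG_i(z)$. Hence $2G_i(z)\ge2c_{i,r}(z)$. □

### B.2 General One-Step Bound

*Proof of Theorem 1.* Let $\ell=\frac1N\sum_i\ell_{i,r}$ be the tangent of $G$ at $\theta_r$, and let $\delta=z_r-z_{r-1}$. We have $x_r-\theta_r=\alpha_r\delta$, $A_rx_r=A_{r-1}x_{r-1}+rz_r$ and $A_r\alpha_r^2\le2$. Smoothness and $\ell\le G$ therefore give
$$A_rG(x_r)\le A_{r-1}G(x_{r-1})+r\,\ell(z_r)+L\|\delta\|^2.\tag{3}$$
Define
$$\widehat\ell=\frac1{Np}\sum_{i\in\mathcal U_r}\ell_{i,r},\qquad e=\nabla\ell-\nabla\widehat\ell,\qquad W=\frac1N\sum_i\|g_{i,r}\|^2.$$
Then
$$\ell(z_r)=\widehat\ell(z_r)+(\ell-\widehat\ell)(z_{r-1})+\langle e,\delta\rangle.$$
Write $\mathbb E_r$ for expectation given $\mathcal F_r$. The middle term has conditional mean zero, because $z_{r-1}$ is $\mathcal F_r$-measurable.

For $i\in\mathcal U_r\subseteq\mathcal S_r$, the cut constraint reads $\ell_{i,r}(z_r)\le2s_{i,r}-\|g_{i,r}\|^2/(4L)$. Thus
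$$\mathbb E_r\widehat\ell(z_r)\le\frac2{Np}\mathbb E_r\sum_{i\in\mathcal U_r}s_{i,r}-\frac W{4L}.$$
Assumption 2 gives $\mathbb E_r\|e\|^2\le W/m$. By Young's inequality, which needs no independence between $e$ and $\delta$,
$$\mathbb E_r\langle e,\delta\rangle\le\frac m{4L}\mathbb E_r\|e\|^2+\frac Lm\mathbb E_r\|\delta\|^2\le\frac W{4L}+\frac Lm\mathbb E_r\|\delta\|^2.$$
The terms in $W$ cancel, and substitution into (3) proves the claim. □

*Proof of Corollary 1.* By Lemma 1, every projection set contains $\theta^\star$. Hence
$$\|z_r-z_{r-1}\|^2\le\|z_{r-1}-\theta^\star\|^2-\|z_r-\theta^\star\|^2,$$
and these terms sum to at most $D^2$. Summing Theorem 1 with zero slacks gives $A_T\mathbb EF(x_T)\le L(1+T/m)D^2$. □

## C Extension to Heterogeneous Data

### C.1 The Algorithm

Set
$$\kappa=\min\Big\{\frac N\chi,\frac{\Lambda^2}{p^2}\Big\},\quad\lambda=\frac L\kappa,\quad\tau=\Big\lceil\frac{4\Lambda}p\Big\rceil,\quad K=\Big\lceil\sqrt{\frac{3\lambda D^2}\varepsilon}\Big\rceil,\quad\varepsilon'=\frac{\lambda D^2}{K^3}.$$
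Note that $1\le\kappa\le N$.

A *sweep* repeats one broadcast until every client has answered. Given any past, it lasts more than $k$ rounds with probability at most $N(1-p)^k$. Its expected length is therefore $O(\Lambda/p)$.

A *certificate* is a family $a=(a_i)$ of affine functions with $a_i\le F_i$ on $\mathbb R^d$. Write $\bar a$ for their average, and define $G_i$ and $G$ as in Section 3. Given a center $y\in\mathbb R^d$, let
$$P_a(z)=\bar a(z)+\frac\lambda2\|z-y\|^2,\qquad z_a=\arg\min_\Theta P_a,\qquad h=P_a-P_a(z_a).$$
On $\Theta$ we have $h(z)\ge\frac\lambda2\|z-z_a\|^2$. The *gap* of the certificate is
$$\Delta_a=\min_\Theta\Big(F+\frac\lambda2\|\cdot-y\|^2\Big)-\min_\Theta P_a=\min_\Theta(G+h).$$

Given the value $G(z_a)>0$, a *phase* improves the certificate in three steps.

1. Put $s_0=G(z_a)/(24(1+\kappa))$, and define $\omega(s)=s+\frac s\Lambda\log\frac s{s_0}$ for $s\ge s_0$.
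2. Run (2) for $r=1,\dots,\tau$ from $x_0=z_0=z_a$. Let $\check G_{i,r}$ be the pointwise maximum of zero and all cuts received from client $i$ in rounds $1,\dots,r$ of this phase. Choose
$$z_r=\arg\min_{z\in\Theta}\ h(z)+\frac1N\sum_i\omega\big(\max\{s_0,\check G_{i,r}(z)\}\big).\tag{4}$$
3. Let $u$ minimize $h+\frac1N\sum_i\check G_{i,\tau}$ over $\Theta$. By optimality, there are $q_i\in\partial\check G_{i,\tau}(u)$ with $\langle\nabla h(u)+\frac1N\sum_iq_i,z-u\rangle\ge0$ for all $z\in\Theta$. Return
$$a_i^+(z)=a_i(z)+\check G_{i,\tau}(u)+\langle q_i,z-u\rangle.$$

Program (4) is convex because $\omega$ is convex and increasing.

**Algorithm 1: Accelerated Learning from Individual Cuts**

1. Sweep at $0$, and let $a^0$ consist of the tangents of the $F_i$ there. Set $w_0=v_0=0$.
2. For $k=1,\dots,K$:
   - Set $y=y_k=(1-\alpha_k)w_{k-1}+\alpha_kv_{k-1}$ and $a=a^0$.
   - Sweep at $z_a$ to evaluate $G(z_a)$. If $G(z_a)>\varepsilon'$, run a phase, replace $a$ by $a^+$, and repeat this line.
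   - Set $w_k=z_a$ and $v_k=v_{k-1}+k(w_k-y_k)$.
3. Return $w_K$.

### C.2 Progress in One Phase

**Lemma 2 (The Gap Is Observable).** $\Delta_a\le G(z_a)\le(1+\kappa)\Delta_a$.

*Proof.* The first inequality follows from $h(z_a)=0$. For the second, let $z$ minimize $G+h$ over $\Theta$. Using smoothness, $\|\nabla G\|^2\le2LG$ and Cauchy–Schwarz,
$$G(z_a)\le\Big(\sqrt{G(z)}+\sqrt{L/2}\,\|z-z_a\|\Big)^2\le\Big(\sqrt{G(z)}+\sqrt{\kappa h(z)}\Big)^2\le(1+\kappa)\Delta_a.\qquad\square$$

**Lemma 3 (Gap Contraction).** *The family $a^+$ is a certificate. Conditionally on the history at the start of the phase, $\mathbb E\Delta_{a^+}\le\frac{23}{24}\Delta_a$.*

*Proof.* Write $\Delta=\Delta_a$ and $\gamma=h(u)+\frac1N\sum_i\check G_{i,\tau}(u)$. By Lemma 1, $0\le\check G_{i,\tau}\le G_i$. Thus $a_i^+\le F_i$ and $0\le\gamma\le\Delta$. The choice of the $q_i$ makes $u$ the minimizer of $P_{a^+}$ over $\Theta$, so $\Delta_{a^+}=\Delta-\gamma$. It remains to prove $\mathbb E\gamma\ge\Delta/24$.

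**Step 1: The entropy changes the value by a constant factor.** Let $\psi_r$ be the optimal value in (4), including $r=0$. Lemma 2 gives
$$\frac\Delta{24(1+\kappa)}\le s_0\le\frac\Delta{24}.$$
Hence $\log(N\Delta/s_0)\le\Lambda$, and $\omega(s)\le2s$ on $[s_0,N\Delta]$. Each $\check G_{i,\tau}(u)$ is at most $N\gamma\le N\Delta$. Evaluating (4) at $u$ gives
$$\psi_\tau\le2\gamma+2s_0\le2\gamma+\Delta/12.\tag{5}$$

**Step 2: The total movement is bounded.** Put $s_{i,r}=\max\{s_0,\check G_{i,r}(z_r)\}$. The pair $(z_r,s_{\cdot,r})$ minimizes $h(z)+\frac1N\sum_i\omega(s_i)$ over the convex set
$$\{(z,s):z\in\Theta,\ s_i\ge s_0,\ s_i\ge\check G_{i,r}(z)\text{ for all }i\}.$$
These sets decrease with $r$. Let $\mathrm{kl}(s',s)=s'\log(s'/s)-s'+s\ge0$, so that $\mathrm{kl}/\Lambda$ is the Bregman divergence of $\omega$. First-order optimality at time $r-1$ yields
$$\psi_r-\psi_{r-1}\ge\frac\lambda2\|z_r-z_{r-1}\|^2+E_r,\qquad E_r:=\frac1{N\Lambda}\sum_i\mathrm{kl}(s_{i,r},s_{i,r-1}).\tag{6}$$
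Since $h\ge0$ on $\Theta$ and $\omega(s)\ge s$, both $h(z_r)$ and $\frac1N\sum_is_{i,r}$ are at most $\psi_r\le\psi_\tau$.

**Step 3: The slacks of the core are controlled.** We have $s'\le2s+\mathrm{kl}(s',s)$, because $t\log t-2t+3\ge3-\mathrm e>0$ for $t>0$. The previous slacks are $\mathcal F_r$-measurable, so
$$\frac1{Np}\mathbb E\sum_{i\in\mathcal U_r}s_{i,r}\le\frac2N\mathbb E\sum_is_{i,r-1}+\frac\Lambda p\mathbb EE_r\le2\mathbb E\psi_\tau+\frac\Lambda p\mathbb EE_r.$$

**Step 4: Summation.** Summing Theorem 1 over the phase gives
$$A_\tau\mathbb EG(x_\tau)\le4A_\tau\mathbb E\psi_\tau+\sum_{r=1}^\tau\mathbb E\Big[2\kappa\Big(1+\frac\tau m\Big)\frac\lambda2\|z_r-z_{r-1}\|^2+\frac{2\tau\Lambda}pE_r\Big].$$
Our parameters satisfy
$$2\kappa\le\frac{\tau^2}8,\qquad\frac{2\kappa\tau}m\le\frac{2\tau}p\le\frac{\tau^2}4,\qquad\frac{2\tau\Lambda}p\le\frac{\tau^2}2.$$
By (6), the sum is therefore at most $A_\tau\mathbb E\psi_\tau$, and $\mathbb EG(x_\tau)\le5\mathbb E\psi_\tau$. Also $h(x_\tau)\le\psi_\tau$, since $x_\tau$ is a convex combination of the $z_r$. With (5),
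$$\Delta\le\mathbb E[G(x_\tau)+h(x_\tau)]\le6\mathbb E\psi_\tau\le12\mathbb E\gamma+\Delta/2.\qquad\square$$

### C.3 Convergence Analysis

*Proof of Theorem 2.* **Accuracy.** Fix an outer step $k$ and put $g=\lambda(y_k-w_k)$. Optimality of $w_k=z_a$ gives $\langle\nabla\bar a-g,z-w_k\rangle\ge0$ for $z\in\Theta$. Together with the stopping test, this implies
$$F(z)\ge\bar a(z)\ge F(w_k)-\varepsilon'+\langle g,z-w_k\rangle\qquad(z\in\Theta).$$
Apply this at $w_{k-1}$ with weight $A_{k-1}$ and at $\theta^\star$ with weight $k$. Write $\delta_k=F(w_k)-F(\theta^\star)$. Since $A_kw_k=A_{k-1}w_{k-1}+kv_{k-1}-A_kg/\lambda$,
$$\begin{aligned}A_k\delta_k-A_{k-1}\delta_{k-1}-A_k\varepsilon'&\le k\langle g,v_{k-1}-\theta^\star\rangle-\frac{A_k}\lambda\|g\|^2\\&\le\frac\lambda2\big(\|v_{k-1}-\theta^\star\|^2-\|v_k-\theta^\star\|^2\big).\end{aligned}$$
The last step uses $v_k=v_{k-1}-kg/\lambda$ and $A_k\ge k^2/2$. Summing gives $A_K\delta_K\le\lambda D^2/2+K^3\varepsilon'$. Hence $\delta_K\le3\lambda D^2/K^2\le\varepsilon$.

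**Rounds.** For every center, smoothness gives $\Delta_{a^0}\le G(z_{a^0})\le LD^2/2$. By Lemma 2, another phase is needed only if the gap exceeds $\varepsilon'/(1+\kappa)$. By Lemma 3 and Markov's inequality, an outer step uses more than $j$ phases with probability at most
$$\frac{(1+\kappa)LD^2}{2\varepsilon'}\Big(\frac{23}{24}\Big)^j\le\kappa^2K^3\Big(\frac{23}{24}\Big)^j.$$
It therefore uses $O(\log(2\kappa K))$ phases and sweeps in expectation, each of conditional expected length $O(\Lambda/p)$. The total is $O(K\Lambda p^{-1}\log(2\kappa K))$, which is the stated bound. □

The proof applies to any closed convex domain lying within distance $D$ of a starting point in that domain. If $F$ is $\mu$-strongly convex, accuracy $\mu D^2/8$ puts the output within $D/2$ of $\theta^\star$. Intersecting the domain with the ball of that radius around the output gives the restart claim of Section 4.

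### C.4 Matching Lower Bound

We use Theorem 7 of Woodworth & Srebro (2016). It concerns an average of $n\ge2$ convex $L$-smooth functions on a ball of radius $D$, in sufficiently high dimension. Any randomized algorithm that reaches expected error below $\varepsilon$ needs $\Omega(n+\sqrt{nLD^2/\varepsilon})$ component queries in the worst case.

*Proof of Proposition 1.* Form $n=N/\chi$ blocks of $\chi$ identical clients, and activate $np$ uniformly chosen blocks in each round. The covariance matrix of the block indicators is at most $\frac n{n-1}p(1-p)I\preceq pI$. Thus Assumption 2 holds with $\mathcal U_r=\mathcal S_r$.

The server must hear from every block. Otherwise, adding a steep linear function of either sign to an unheard block would leave its output unchanged, and no output is correct for both signs. Hence $T\ge1/p$.

We now build a component-query algorithm. It queries all $n$ components at $0$ and minimizes the tangent of $F$ over $\Theta$, which gives a fallback point with error at most $LD^2/2$. It then simulates the server $k=\lceil\log_2(LD^2/\varepsilon)\rceil$ times independently, for at most $2T$ rounds each. It returns the output of a completed run if there is one, and the fallback otherwise.

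Each run completes with probability at least $1/2$, so the expected error is below $2\varepsilon$. The number of queries is at most $n+2Tnpk\le3Tnpk$. The cited bound gives
$$Tk=\Omega\Big(\frac1p\sqrt{\frac{LD^2}{n\varepsilon}}\Big).$$

Finally, give every client the same loss $(f_1+f_2)/2$. A round then costs two component queries, and the same reduction gives $Tk=\Omega(\sqrt{LD^2/\varepsilon})$. □

## D Server Budget Problem under Averaged Updates

Symbols introduced in this appendix are local to it. We will use one elementary sampling estimate. Suppose that clients decide independently with probabilities $p_i\ge p$, and that their gradients satisfy $\|g_i\|\le2LD$. Put $\bar g=\sum_ip_ig_i/\sum_ip_i$. Then
$$\Big(\sum_ip_i\Big)(\widehat g-\bar g)=\sum_i(\mathbf 1_{i\in\mathcal S}-p_i)g_i-\widehat g\sum_i(\mathbf 1_{i\in\mathcal S}-p_i),$$
and therefore
$$\mathbb E\|\widehat g-\bar g\|^2\le\frac{16L^2D^2}{Np}.\tag{7}$$
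Under Assumptions 1 and 3, the gradient bound holds throughout $\Theta$.

### D.1 The Building Block

Put $C=12/b\ge12$. On $\mathbb R^k$ define
$$\nu(u)=\max\{\langle y,u\rangle:\|y\|_\infty^2+\|y\|^2/k\le2\},\qquad\varphi_\xi(u)=\tfrac12\big(\nu(u)+\langle\xi,u\rangle\big)_+^2.$$

**Lemma 4 (Properties of the Block).** *The norm $\nu$ satisfies $\nu(u)\ge\|u\|_1$. For $u\ne0$ it is differentiable, $\|\nabla\nu(u)\|_\infty\le\sqrt2$, and $\partial_l\nu(u)=0$ whenever $u_l=0$. If $\|\xi\|_\infty\le C$, then $\varphi_\xi$ is convex, nonnegative and $2C^2k$-smooth, and its value and gradient vanish at $0$.*

*Proof.* The set defining $\nu$ contains $[-1,1]^k$ and lies in $[-\sqrt2,\sqrt2]^k$, which gives the two bounds. The conjugate of $\nu^2/2$ is $(\|y\|_\infty^2+\|y\|^2/k)/4$, which is $1/(2k)$-strongly convex. Thus $\nu^2/2$ is $2k$-smooth, and $\nu$ is differentiable away from $0$. Since $\nu$ is even in each coordinate, $\partial_l\nu$ vanishes where $u_l=0$.

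The function $\varphi_\xi$ is a nondecreasing convex function of a convex function, and it is $O(\|u\|^2)$ at $0$. Elsewhere its gradient is $R\,(\nabla\nu+\xi)$, where $R=(\nu+\langle\xi,u\rangle)_+\le(1+C)\nu$. For nonzero $u,u'$,
$$\begin{aligned}\nu(u)\|\nabla\nu(u)-\nabla\nu(u')\|&\le\|(\nu\nabla\nu)(u)-(\nu\nabla\nu)(u')\|+|\nu(u)-\nu(u')|\,\|\nabla\nu(u')\|\\&\le4k\|u-u'\|.\end{aligned}$$
Both $\|\nabla\nu+\xi\|$ and the Lipschitz constant of $R$ are at most $(C+\sqrt2)\sqrt k$. So $\nabla\varphi_\xi$ has Lipschitz constant at most $(C+\sqrt2)^2k+4(1+C)k\le2C^2k$. □

### D.2 A Multiscale Population

Set
$$K=\lceil H^{1/(2J)}\rceil,\qquad M=2\lceil\sqrt H\rceil+1,\qquad n=MK^J,\qquad q=C^{-4}.$$
For $0\le j\le J$, the *level-$j$ intervals* are the intervals $[lK^j,(l+1)K^j]\subseteq[0,n]$ with integer $l$. The single interval of level $J+1$ is the root $[0,n]$. The root has $M$ children, and each interval of level $1,\dots,J$ has $K$ children.

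For $x\in\mathbb R^n$, put $x_0=1$. The *drop* of $x$ over $[l,l']$ is $x_l-x_{l'}$. Let $u^W(x)$ list the drops over the children of $W$, from left to right. Every client has a loss of the form
$$f(x)=\sum_{W\text{ of level }j}\varphi_\xi\big(u^W(x)\big).$$
There are two kinds of families:

- **Family I at level $j$**, for $1\le j\le J+1$, has $\xi=C\sigma$, with $\sigma$ a uniform sign vector.
- **Family II at level $j$**, for $1\le j\le J$, has $\xi=\pm\mathbf 1/C$, with a uniform sign.

Each family at level $j$ has mass $q^{j-1}/Z$, where $Z<3$ normalizes the total. This defines a distribution $\pi$ on finitely many client types. All their losses are convex and nonnegative, and they vanish at $x=\mathbf 1$. Applying Jensen's inequality to the root family gives
$$\mathbb E_\pi f(x)\ge\frac{q^J}6\,\nu\big(u^{[0,n]}(x)\big)^2\ge\frac{q^J}6(1-x_n)^2.\tag{8}$$

Let $\mathcal V_t=\{x\in\mathbb R^n:x_l=0\text{ for }l>t\}$.

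**Lemma 5 (Cancellation by Reweighting).** *Let $0\le t<n$ and $x\in\mathcal V_t$. Then $\mathbb E_\pi\nabla f(x)\in\mathcal V_{t+K^J}$. Moreover, there are weights $w_f\in[1-b/3,1+b/3]$, measurable in $x$, such that $\mathbb E_\pi[w_f\nabla f(x)]\in\mathcal V_{t+1}$.*

*Proof.* Take a direction $z\perp\mathcal V_{t+1}$, with the convention $z_0=0$, and let $X=\langle\nabla f(x),z\rangle$. We first prove
$$|\mathbb E_\pi X|\le\frac b3\,\mathbb E_\pi|X|.\tag{9}$$

Let $W_j$ be the level-$j$ interval containing $[t,t+1]$. On level-$j$ intervals to its left, all drops of $z$ vanish. On those to its right, all drops of $x$ vanish. Only $W_j$ therefore contributes to $X$ for a level-$j$ client.

Let $e_j$ be the absolute drop of $z$ over $W_j$, so that $e_0=0$. For $j\ge1$ put $\nu_j=\nu(u^{W_j}(x))$. By Lemma 4, $\nu_j$ is at least the absolute drop of $x$ over $W_j$. Put $Q_j=\nu_je_j$ and $Q_0=0$.

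Fix $j\ge1$. Let $u$ and $\zeta$ be the vectors of child drops of $x$ and $z$ in $W_j$, and let $W_{j-1}$ be child number $k$. Then
$$u_l=0\ \ (l>k),\qquad\zeta_l=0\ \ (l<k),\qquad|\zeta_k|=e_{j-1},\qquad|u_k\zeta_k|\le Q_{j-1}.$$
By Lemma 4, and setting $\nabla\nu(0)=0$,
$$X=\big(\nu_j+\langle\xi,u\rangle\big)_+\big(\partial_k\nu(u)\zeta_k+\langle\xi,\zeta\rangle\big).$$

**Family I.** The factor $R=(\nu_j+C\langle\sigma,u\rangle)_+$ depends only on $\sigma_1,\dots,\sigma_k$. Hence
$$\mathbb E[X\mid\sigma_1,\dots,\sigma_k]=R\,\big(\partial_k\nu(u)+C\sigma_k\big)\zeta_k.$$
Put $P_j=e_{j-1}\mathbb ER$. Jensen's inequality gives $P_j\ge\nu_je_{j-1}$. Flipping $\sigma_k$ changes $R$ by at most $2C|u_k|$, so $|\mathbb E[R\sigma_k]|\le C|u_k|$. Within this family, it follows that
$$|\mathbb EX|\le\sqrt2P_j+C^2Q_{j-1},\qquad\mathbb E|X|\ge(C-\sqrt2)P_j.$$

**Family II.** The first factor of $X$ equals $\nu_j\pm\langle\mathbf 1,u\rangle/C$, which is at least $(1-1/C)\nu_j$. Thus
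$$\mathbb EX=\nu_j\,\partial_k\nu(u)\zeta_k+C^{-2}\langle\mathbf 1,u\rangle\langle\mathbf 1,\zeta\rangle.$$
The second factor has mean absolute value at least $|\langle\mathbf 1,\zeta\rangle|/C=e_j/C$. Within this family,
$$|\mathbb EX|\le\sqrt2P_j+C^{-2}Q_j,\qquad\mathbb E|X|\ge(C-1)C^{-2}Q_j.$$

**Combining the levels.** Define
$$\Sigma=\frac1Z\Big(\sum_{j=1}^{J+1}q^{j-1}P_j+C^{-2}\sum_{j=1}^Jq^{j-1}Q_j\Big).$$
Since $qC^2=C^{-2}$, the bounds above give $|\mathbb E_\pi X|\le3\Sigma$ and $\mathbb E_\pi|X|\ge(C-2)\Sigma$. As $3/(C-2)\le4/C=b/3$, this proves (9).

If $z\perp\mathcal V_{t+K^J}$, then $e_0=\dots=e_J=0$, so $\Sigma=0$. This proves the first claim of the lemma.

For the second, let $g_f$ be the projection of $\nabla f(x)$ onto $\mathcal V_{t+1}^\perp$. The compact convex set $\{\mathbb E_\pi[\beta_fg_f]:|\beta_f|\le b/3\}$ has support function $z\mapsto\frac b3\mathbb E_\pi|\langle g_f,z\rangle|$. By (9) and separation, it contains $-\mathbb E_\pi g_f$. Take the corresponding $\beta$ of least Euclidean norm, which is measurable in $x$, and set $w_f=1+\beta_f$. □

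### D.3 Lower Bound for All Averaging Servers

*Proof of Theorem 3(a).* **Scaling.** Substitute $x_l=y_l/\sqrt M$ when $l\ge1$ is a multiple of $K^J$, and $x_l=y_l$ otherwise. From now on we regard each $f$ as a function of $y$. This substitution preserves every $\mathcal V_t$, so Lemma 5 still applies.

The linear part of the drop map at each level has squared norm at most $4$. By Lemma 4, root losses are $8C^2$-smooth and all other losses are $8C^2K$-smooth. The common minimizer has squared norm at most $n+M^2$. We may therefore work with
$$L=8C^2K\le16C^2H^{1/(2J)},\qquad D^2=n+M^2\le18\cdot2^JH.\tag{10}$$
General $L$ and $D$ follow by rescaling, which only changes the fixed positive value of $\eta$.

**The instance.** We let $d=N\to\infty$ with all other parameters fixed, and consider an arbitrary sequence of servers. Draw a uniformly random $V\in\mathbb R^{d\times n}$ with orthonormal columns $v_l$. For each type $f$, give the loss $f(V^\top\theta)$ to $N\pi_f+O(1)$ clients.

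Set $t_0=0$. Let $t_r=t_{r-1}+1$ if round $r$ is free and $t_r=t_{r-1}+K^J$ if it is paid. Since $K^J\ge\sqrt H$,
$$t_T\le T+BK^J\le2\sqrt H\,K^J<n.$$
Let $y^r$ be the projection of $V^\top\theta_r$ onto $\mathcal V_{t_{r-1}}$, and put $\rho_r=\|V^\top\theta_r-y^r\|$. We treat the output as $\theta_{T+1}$.

In a free round, a client of type $f$ participates with probability $pw_f/(1-b/3)$, using the weights of Lemma 5 at $(t_{r-1},y^r)$. This probability lies in $[p,(1+b)p]$ because $b\le1$. In a paid round, put $w_f=1$. In both cases Lemma 5 gives
$$\bar g_r:=\frac{\mathbb E_\pi[w_f\nabla f(y^r)]}{\mathbb E_\pi w_f}\in\mathcal V_{t_r}.$$

Let $\mathbb P$ be the law of the real interaction, including $V$. Let $\mathbb Q$ be the law of an ideal interaction in which $\widehat g_r$ is replaced by $V\bar g_r$ before the noise is added. We show that $\sqrt d\,\rho_r$ is bounded in probability, first under $\mathbb Q$ and then under $\mathbb P$.

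**The ideal interaction.** Condition on the server's seed, the noise vectors, the clients' coins, the columns $v_l$ with $l\le t_{r-1}$, and the vectors $V^\top\theta_s$ with $s<r$. Under $\mathbb Q$ these determine all earlier observations, and hence $\theta_r$. Let $\mathcal H_r$ be the span of these columns and of $\theta_1,\dots,\theta_{r-1}$.

Multiplying $V$ by an orthogonal map that fixes $\mathcal H_r$ pointwise changes none of the conditioning data. The conditional law of $V$ is therefore invariant under such maps. Let $o_r$ be the normalized component of $\theta_r$ orthogonal to $\mathcal H_r$, or zero if that component vanishes. The invariance gives
$$\mathbb E_{\mathbb Q}\|V^\top o_r\|^2\le\frac n{d-n-T}.$$

The nonzero $o_r$ are orthonormal. Collect them in a matrix $U$ and put $\varrho=\|V^\top U\|_F$, so that $\sqrt d\,\varrho$ is bounded in $\mathbb Q$-probability. By induction, $\theta_r=V\alpha+U\beta$ for some $\alpha\in\mathcal V_{t_{r-1}}$. Then
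$$D^2\ge\|\alpha\|^2+\|\beta\|^2-2\varrho\|\alpha\|\|\beta\|\ge(1-\varrho^2)\|\beta\|^2.$$
Whenever $\varrho\le1/2$, we obtain $\rho_r\le\varrho\|\beta\|\le2\varrho D$. Thus $\sqrt d\,\rho_r$ is bounded in $\mathbb Q$-probability for every $r\le T+1$.

**The real interaction.** Let $\mathcal L_r$ be the log-likelihood ratio of $\mathbb P$ to $\mathbb Q$ for $V$, the seed, and the observations of the first $r$ rounds. We prove by induction that $\mathcal L_r$ is bounded in $\mathbb P$-probability. Initially $\mathcal L_0=0$.

For any event $E$ determined by these data through round $r-1$, and any $A>0$,
$$\mathbb P(E)\le\exp(A)\,\mathbb Q(E)+\mathbb P(\mathcal L_{r-1}>A).$$
The quantity $\rho_r$ is determined by those data. The induction hypothesis therefore transfers the bound on $\sqrt d\,\rho_r$ from $\mathbb Q$ to $\mathbb P$. By smoothness and (7),
$$\|\widehat g_r-V\bar g_r\|\le L\rho_r+O_{\mathbb P}(N^{-1/2}).$$
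Since $N=d$, the vector $\mu_r=\sqrt d\,(\widehat g_r-V\bar g_r)/\eta$ has norm bounded in $\mathbb P$-probability. The two interactions use the same participation rule, so
$$\mathcal L_r-\mathcal L_{r-1}=\langle\mu_r,\Gamma_r\rangle+\tfrac12\|\mu_r\|^2,$$
where under $\mathbb P$ the vector $\Gamma_r$ is standard Gaussian and independent of $\mu_r$. This increment is bounded in probability, which completes the induction. One more transfer gives $\rho_{T+1}\to0$ in $\mathbb P$-probability.

**The error.** Since $t_T<n$, the output satisfies $\langle v_n,\widehat\theta\rangle\to0$ in probability. The losses are nonnegative and the type fractions converge to $\pi$, so (8) gives $\liminf\mathbb EF(\widehat\theta)\ge q^J/6$.

The sequence of servers was arbitrary. For all large $N$, every server therefore has expected error at least $q^J/7$ for some fixed $V$. By (10),
$$\frac{\mathbb EF(\widehat\theta)}{LD^2}\ge\frac{C^{-4J-2}\,2^{-J}}{2016\,H^{1+1/(2J)}}\ge2^{-11}\Big(\frac b{15}\Big)^{4J+2}H^{-1-1/(2J)},$$
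where we used $2\cdot12^4\le15^4$. □

### D.4 Upper Bound

*Proof of Theorem 3(b).* If $B^2\ge T$, use only the paid rounds, in which the signal is unbiased with variance $\eta^2$. The accelerated method of Lan (2012) queries only points of $\Theta$ and has expected error $O(LD^2/B^2+\eta D/\sqrt B)$.

If $B^2<T$, run projected gradient descent on the free rounds, starting at $0$ with step $1/(2L)$. The function $\bar F_r=\sum_ip_{i,r}F_i/\sum_ip_{i,r}$ is convex, $L$-smooth and nonnegative. It vanishes at $\theta^\star$ and is at least $F/2$. By (7), the signal differs from $\nabla\bar F_r(\theta_r)$ by a vector whose second moment tends to zero uniformly. Convexity and $\|\nabla\bar F_r\|^2\le2L\bar F_r$ give
$$\mathbb E\|\theta_{r+1}-\theta^\star\|^2\le\mathbb E\|\theta_r-\theta^\star\|^2-\frac{\mathbb EF(\theta_r)}{4L}+o(1).$$
The average iterate therefore has expected error at most $4LD^2/T+o(1)$. In both cases the error is $O(LD^2/H)+o(1)$. □
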